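\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Short Proofs for a Tractable Model\\of Decision Making under Present Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person with present bias gives extra weight to today's effort, and may therefore begin a task and drop it later. Akagi, Marumo, and Kurashima studied this behavior for a naive agent that works toward a goal for $T$ steps and pays $\Delta^\alpha$, with $\alpha>1$, to advance by $\Delta$ in one step. Their main theorem gives the agent's trajectory in closed form. From it they derive, for $T\ge2$, a threshold on the bias that decides whether a task can be dropped midway.

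In this paper, we give simpler proofs of both theorems at full strength. The first observation is that present bias acts exactly like a shortening of the current step. The best plan for reaching the goal is then to move at constant speed, and the trajectory can be read off. The second is that the logarithmic change in perceived effort is a concave function of the reciprocal of the remaining time. This yields the threshold and its bounds without computing a derivative. Similar reasoning extends two results on optimal reward scheduling from $\alpha=2$ to every $\alpha>1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Someone who has ten weeks to learn a piece of music may practice a little in the first week, expecting to catch up in the second. If the same thing happens every week, the recital may be canceled after much of the work has been done. A standard explanation of such \emph{time-inconsistency} is \emph{present bias}: effort that is due now feels heavier than the same effort due later.

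\citet{kleinberg2014} described a present-biased agent as a walker on a graph who replans at every vertex. \citet{akagi2023}, abbreviated AMK below, found a variant that can be solved exactly. Their agent accumulates real-valued progress at a cost given by a power function, and is rewarded if it meets a goal by a deadline. The main theorem of AMK is a formula for the whole trajectory, including the time at which the agent quits \citep[Theorem~1]{akagi2023}. They use it to show that quitting midway is possible exactly when the present-bias parameter $\beta$ lies below a threshold $\beta_0$ \citep[Theorem~2]{akagi2023}.

We prove these two theorems from the definition of the model, for all cost exponents $\alpha>1$ and all $\beta\in(0,1]$. Each proof rests on one observation.
\begin{itemize}
\item \emph{Present bias shortens the current step.} With $\gamma=\beta^{1/(\alpha-1)}$, we have
\[
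\Delta^\alpha/\beta=\gamma\,(\Delta/\gamma)^\alpha .
\]
The biased agent thus plans as an unbiased agent would if the current step lasted $\gamma$ instead of $1$. By Jensen's inequality, the cheapest way to the goal has constant speed. This replaces the nested minimization of AMK, their use of H\"older's inequality, the solution of its equality condition, and a separate case for the last step (Section~\ref{sec:model}).
\item \emph{The change in perceived effort is governed by a concave function.} As a function of the reciprocal of the remaining time, its logarithm is, up to sign, concave and zero at the origin. Hence perceived effort keeps rising once it has begun to rise. This replaces a study of limits, a derivative, and its zero in three ranges of $\beta$ (Section~\ref{sec:abandonment}).
\end{itemize}
Like the original, the threshold theorem needs a period of at least two steps.

We then turn briefly to interventions in which every offered reward must be earned. Section~\ref{sec:goal} recovers the optimal goal. Section~\ref{sec:scheduling} shows that a single reward is optimal if $\gamma\ge1-1/\alpha$, and that a reward at every step is optimal if $\gamma\le2^{1-1/\alpha}-1$. AMK obtained these two ranges for $\alpha=2$.

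\section{Related Work}
Quasi-hyperbolic discounting goes back to \citet{phelps1968} and \citet{laibson1997}. \citet{odonoghue2008} used it to explain why people start long projects and leave them unfinished. In the graph model of \citet{kleinberg2014}, it is computationally hard to find the best way to motivate an agent \citep{tang2017,albers2019}, and guiding such agents remains under study \citep{belova2026}.

The closest work is \citep{akagi2023}. The model, the statements of Theorems~\ref{thm:trajectory}--\ref{thm:goal}, and the method of comparing consecutive terms of the sequence $(q_t)$ below are all theirs. The model has since been carried to continuous time \citep{akagi2025,akagi2026ct} and to $\beta$--$\delta$ discounting with $\delta\le1$ \citep{akagi2026delta}. We had access only to the abstracts of these later papers and of the conference version of \citep{akagi2023}. Our comparisons of proofs, and all theorem numbers, therefore refer to the arXiv version.

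The tools we use are classical. Absorbing a coefficient into a weight is the usual way to pass between H\"older's inequality and the inequality of weighted means \citep{hardy1952}. The optimality of constant speed under a convex cost is familiar from processor speed scaling \citep{yao1995}. Our contribution is the choice of variables in which these facts, and the concavity of the logarithm, settle the AMK theorems directly.

\section{Model}
\label{sec:model}

\subsection{Formulation}
Fix a period $T\in\mathbb Z_{>0}$, a goal $\theta>0$, a reward $R\ge0$, a cost exponent $\alpha>1$, and a present-bias parameter $\beta\in(0,1]$. The progress at time $t$ is $x_t$, with $x_0=0$. At each time $t\in\{0,\dots,T-1\}$, the agent selects a \emph{plan} $\Delta_{t+1},\dots,\Delta_T\ge0$ that minimizes
\begin{equation}
\label{eq:cost}
\frac1\beta\Delta_{t+1}^\alpha+\sum_{i=t+2}^T\Delta_i^\alpha
-R\cdot\mathbf 1\Big[x_t+\sum_{i=t+1}^T\Delta_i\ge\theta\Big].
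\end{equation}
It carries out only the first move, so $x_{t+1}=x_t+\Delta_{t+1}$. We call the first two terms of \eqref{eq:cost} the \emph{perceived effort}. As in \citep[Lemma~1]{akagi2023}, a tie is resolved in favor of reaching the goal.

The \emph{abandonment time} $t^*$ is the first time at which the selected plan misses the goal, and $t^*=T$ if there is no such time. The goal $\theta=0$ is trivial: the agent never moves, earns the reward, and has $t^*=T$.

\subsection{Analytical solution}
Put
\[
\gamma=\beta^{\frac1{\alpha-1}},\qquad
L_t=T-t-1+\gamma,\qquad
p_t=\frac{T-t}{T-t+\gamma},\qquad
q_t=L_t^{1-\alpha}\prod_{i=1}^tp_i^\alpha .
\]
Here $0\le t<T$ in $L_t$ and $q_t$, while $1\le t\le T$ in $p_t$. The number $L_t$ is the time left when the current step is counted as having length $\gamma$.

\begin{lemma}
\label{lem:step}
Let $t<T$, and suppose that the remaining work $d=\theta-x_t$ is positive. If $d^\alpha L_t^{1-\alpha}\le R$, then the selected plan reaches the goal and $\theta-x_{t+1}=p_{t+1}d$. Otherwise, the selected plan is to do nothing.
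\end{lemma}
\begin{proof}
Give the current step the length $w_{t+1}=\gamma$ and each later step the length $w_i=1$, so that $\sum_iw_i=L_t$. Describe a plan by its speeds $v_i=\Delta_i/w_i$. Since $\beta=\gamma^{\alpha-1}$, its perceived effort is $\sum_iw_iv_i^\alpha$. If it reaches the goal, then $\sum_iw_iv_i\ge d$, and Jensen's inequality gives
\[
\sum_iw_iv_i^\alpha\ge L_t\Big(\frac d{L_t}\Big)^\alpha=d^\alpha L_t^{1-\alpha},
\]
with equality exactly when every speed is $d/L_t$. Among plans that miss the goal, the unique best is to do nothing, at cost $0$. The agent therefore takes the constant-speed plan if $d^\alpha L_t^{1-\alpha}\le R$, and does nothing otherwise. In the first case, the work left after one step is $d-\gamma d/L_t=p_{t+1}d$.
\end{proof}

The main theorem follows by repeating this step.

\begin{theorem}[{\citealp[Theorem~1]{akagi2023}}]
\label{thm:trajectory}
The abandonment time $t^*$ is the least $t\in\{0,\dots,T-1\}$ with $q_t>R/\theta^\alpha$, or $T$ if there is none. For $t=1,\dots,T$,
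\[
x_t=\theta\Big(1-\prod_{i=1}^{\min\{t,t^*\}}p_i\Big).
\]
\end{theorem}
\begin{proof}
As long as the agent has not abandoned the task, Lemma~\ref{lem:step} shows that its remaining work is $d=\theta\prod_{i=1}^tp_i$. For $t<T$ this is positive, and the test in the lemma reads $\theta^\alpha q_t\le R$. Once the test fails, $d$ stays fixed while $L_t$ decreases, so the test fails at every later time.
\end{proof}

\subsection{Discussion}
The proof explains each part of the formula. The agent spreads its work evenly over the time $L_t$, and then completes the share $\gamma/L_t$ that belongs to the current step. It procrastinates because it treats every future step as a full one, although that step will shrink when it arrives. The quantity $\theta^\alpha q_t$ is the perceived effort of finishing, for an agent that has persisted until time $t$.

\section{Task abandonment and present bias}
\label{sec:abandonment}

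\subsection{Condition for task abandonment}
\begin{definition}[\citealp{akagi2023}]
For fixed $T$ and $\alpha$, the parameter $\beta$ is \emph{task-abandonment inducing} (TAI) if some goal and reward give $0<t^*<T$.
\end{definition}

By Theorem~\ref{thm:trajectory},
\begin{equation}
\label{eq:tai}
\beta\text{ is TAI}\iff q_t>q_0\text{ for some }t.
\end{equation}
Indeed, $0<t^*<T$ implies $q_0\le R/\theta^\alpha<q_{t^*}$, and for the converse we take $\theta=1$ and $R=q_0$.

Write $\rho=1-1/\alpha$. For $1\le t<T$ and $n=T-t$, the definition of $q_t$ gives
\[
\frac{q_{t-1}}{q_t}=\frac{(n+\gamma)(n-1+\gamma)^{\alpha-1}}{n^\alpha}.
\]
In terms of the reciprocal $s=1/n$, this says
\begin{equation}
\label{eq:g}
\log\frac{q_{t-1}}{q_t}=g\Big(\frac1{T-t}\Big),\qquad
g(s)=\log(1+\gamma s)+(\alpha-1)\log(1-s+\gamma s).
\end{equation}
Both logarithms have positive affine arguments on $[0,1]$, so $g$ is concave there. Since $g(0)=0$, we obtain
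\begin{equation}
\label{eq:chord}
g(s)\ge\frac s{s'}\,g(s')\qquad(0<s\le s'\le1).
\end{equation}

\begin{lemma}
\label{lem:shape}
The sequence $q_0,\dots,q_{T-1}$ has the following properties.
\begin{enumerate}
\item[(a)] After one strict increase, every further step is a strict increase. In particular, $\max_tq_t=\max\{q_0,q_{T-1}\}$.
\item[(b)] It is strictly increasing if $\gamma\le\rho$, and strictly decreasing if $\gamma\ge\sqrt\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:chord}, if $g$ is negative at a point, it is negative at all larger points. The argument $1/(T-t)$ in \eqref{eq:g} grows with $t$.

(b) Recall that $1-1/z\le\log z\le z-1$, strictly for $z\ne1$. Let $0<s\le1$. If $\gamma\le\rho$, then
\[
g(s)<\gamma s-(\alpha-1)(1-\gamma)s=\alpha(\gamma-\rho)s\le0 .
\]
If $\gamma\ge\sqrt\rho$, then \eqref{eq:chord} gives
\[
\frac{g(s)}s\ge g(1)>\frac\gamma{1+\gamma}-(\alpha-1)\frac{1-\gamma}\gamma
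=\frac{\alpha(\gamma^2-\rho)}{\gamma(1+\gamma)}\ge0 .\qedhere
\]
\end{proof}

\begin{theorem}[{\citealp[Lemma~3 and Theorem~2]{akagi2023}}]
\label{thm:threshold}
Let $T\ge2$. There is a unique $\beta_0\in(0,1]$ at which $q_0=q_{T-1}$, and
\[
\Big(1-\frac1\alpha\Big)^{\alpha-1}<\beta_0<\Big(1-\frac1\alpha\Big)^{\frac{\alpha-1}2}.
\]
Moreover, $\beta$ is TAI if and only if $q_0<q_{T-1}$, which holds if and only if $\beta<\beta_0$.
\end{theorem}
\begin{proof}
By \eqref{eq:tai} and Lemma~\ref{lem:shape}(a), $\beta$ is TAI exactly when
\[
S_T(\gamma):=\log\frac{q_0}{q_{T-1}}=\sum_{n=1}^{T-1}g(1/n)
\]
is negative. Every summand is continuous and strictly increasing in $\gamma$, as \eqref{eq:g} shows. Lemma~\ref{lem:shape}(b) gives $S_T(\rho)<0<S_T(\sqrt\rho)$. Hence $S_T$ has a unique zero $\gamma_0$, this zero lies in $(\rho,\sqrt\rho)$, and $S_T$ is negative exactly to its left. Take $\beta_0=\gamma_0^{\alpha-1}$.
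\end{proof}

For $T=1$, no integer lies strictly between $0$ and $T$, so no $\beta$ is TAI.

\subsection{Discussion}
AMK work with the function $f(x)=g(1/x)$, which need not be concave. They find its sign by computing two limits and $f'$, and then locating the zero of $f'$ in three ranges of $\beta$. In the variable $s$, the single inequality \eqref{eq:chord} covers every $\beta$. The same inequality also shows how the threshold depends on the period.

\begin{corollary}
For fixed $\alpha$, the threshold $\beta_0$ is strictly decreasing in $T\ge2$. Its largest value, attained at $T=2$, is the root of $\beta(1+\beta^{1/(\alpha-1)})=1$.
\end{corollary}
\begin{proof}
If $S_T(\gamma)=0$, then $g(1/n)\ge0$ for some $n<T$. Since $g$ is strictly concave, \eqref{eq:chord} is strict for $s<s'$, and so $g(1/T)>0$. Thus $S_{T+1}(\gamma)>0$, and the zero of $S_{T+1}$ is smaller than that of $S_T$. Finally, $S_2(\gamma)=\log\big((1+\gamma)\beta\big)$.
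\end{proof}

For $\alpha=2$, this improves the upper bound from $1/\sqrt2$ to the best possible value $(\sqrt5-1)/2$.

\section{Optimal Goal Setting}
\label{sec:goal}
Given $T$ and $R$, we look for the largest goal that the agent actually reaches. For $m\ge1$, define
\[
A(m)=m-1+\gamma,\qquad
B(m)=\gamma\prod_{n=1}^{m-1}\Big(1+\frac\gamma n\Big)^{1/\rho},\qquad
K(m)=\min\{A(m),B(m)\}.
\]

\begin{theorem}[{\citealp[Theorems~4 and~5(a)]{akagi2023}}]
\label{thm:goal}
The largest goal that the agent reaches is $R^{1/\alpha}K(T)^\rho$. For $T\ge2$, we have $K(T)=B(T)$ if $\beta<\beta_0$. If $\beta\ge\beta_0$, then $K(T)=A(T)$, and any larger goal yields no progress at all.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:trajectory} and Lemma~\ref{lem:shape}(a), the goal is reached exactly when $\theta^\alpha\max\{q_0,q_{T-1}\}\le R$. Now $q_0=A(T)^{1-\alpha}$ and $q_{T-1}=B(T)^{1-\alpha}$, and Theorem~\ref{thm:threshold} tells us which is larger. If the maximum is $q_0$, a larger goal gives $t^*=0$.
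\end{proof}

\section{Optimal Reward Scheduling}
\label{sec:scheduling}
A \emph{schedule} splits $T$ into positive integers $T_1,\dots,T_k$ and $R$ into nonnegative rewards $R_1,\dots,R_k$, and sets goals $\theta_1,\dots,\theta_k\ge0$. The agent faces the tasks $(T_i,\theta_i,R_i)$ one at a time. We require that it reach every goal, and we maximize the total progress $\sum_i\theta_i$.

\begin{theorem}
\label{thm:schedule}
Let $\alpha>1$ and $T\ge1$.
\begin{enumerate}
\item[(a)] If $\gamma\ge\rho$, it is optimal to offer one reward, with the goal given by Theorem~\ref{thm:goal}.
\item[(b)] If $\gamma\le2^\rho-1$, it is optimal to offer $R/T$ at every step, with goal $(\beta R/T)^{1/\alpha}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M=\max_{1\le m\le T}K(m)/m$. By Theorem~\ref{thm:goal} and H\"older's inequality,
\[
\sum_i\theta_i\le\sum_iR_i^{1/\alpha}K(T_i)^\rho
\le R^{1/\alpha}\Big(\sum_iK(T_i)\Big)^\rho\le R^{1/\alpha}(MT)^\rho .
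\]
The schedule in (a) meets this bound if $M=K(T)/T$. The schedule in (b) meets it if $M=K(1)=\gamma$. To check these conditions, put $s=1/m$ and note that
\begin{equation}
\label{eq:B}
\frac{B(m+1)/(m+1)}{B(m)/m}=\Big(\frac{1+\gamma s}{(1+s)^\rho}\Big)^{1/\rho}.
\end{equation}
On $[0,1]$, the concave function $(1+s)^\rho$ lies between its chord $1+(2^\rho-1)s$ and its tangent $1+\rho s$.

In case (a), the ratio \eqref{eq:B} is therefore at least $1$, so $B(m)/m$ is nondecreasing. So is $A(m)/m=1-(1-\gamma)/m$, and hence $M=K(T)/T$. In case (b), the ratio is at most $1$, so $K(m)/m\le B(m)/m\le B(1)=K(1)$.
\end{proof}

For $T\ge2$, part (a) covers every non-TAI $\beta$, because $\beta_0>\rho^{\alpha-1}$. It thus contains \citep[Theorem~6]{akagi2023}. For $\alpha=2$, the two ranges are $\beta\ge1/2$ and $\beta\le\sqrt2-1$, which recovers \citep[Theorem~7]{akagi2023}.

\section{Conclusion and Future Directions}
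We derived the AMK trajectory by treating the current step as a shorter one, and the abandonment threshold from the concavity of a sum of two logarithms. We did not revisit their asymptotic expansion of $\beta_0$ or their treatment of rewards that are offered but never earned \citep[Theorems~3 and~5(b)]{akagi2023}.

Two directions remain.
\begin{itemize}
\item \emph{Other discount functions.} Any positive weight $a$ on the cost of a step can be absorbed into a step length $a^{-1/(\alpha-1)}$, so the cheapest plan that reaches the goal still has constant speed. It would be useful to know which discount functions also preserve Lemma~\ref{lem:shape}(a).
\item \emph{Intermediate bias.} Theorem~\ref{thm:schedule} does not cover $2^\rho-1<\gamma<\rho$. There, the bound in its proof is attained whenever a maximizer of $K(m)/m$ divides $T$. We do not have an explicit optimal schedule for general $T$.
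\end{itemize}

\end{document}
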